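\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hw}{\widehat{w}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Induced spherical ensembles of transfer matrices:\\ eigenvalue laws in the seven non-chiral symmetry classes}
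\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real, complex and real quaternion spherical ensembles live on three of the ten groups of transfer matrices in the Altland--Zirnbauer classification. We find the eigenvalue statistics on the other seven,
\[
U(N,N),\ \ Sp(2N,\R),\ \ O^*(4N),\ \ O(N,N),\ \ Sp(N,N),\ \ O(2N,\C),\ \ Sp(2N,\C),
\]
taking $N$ even for $Sp(2N,\R)$ and $O(N,N)$, and determinant $1$ for $O(N,N)$ and $O(2N,\C)$. For every matrix density that is invariant on both sides under the maximal compact subgroup, we express the joint law of the eigenvalues and their Krein signs through the law of the Gram--Schmidt lengths of the first $N$ columns.

When these lengths are independent (and their densities obey an exponential bound), the eigenvalues form a Pfaffian process on the first five groups and a determinantal process on the last two, with explicit kernels. This covers an induced spherical ensemble on each group, the transfer matrices of chaotic cavities and of DMPK wires, and independent products of these.

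For such ensembles on the first five groups we count the eigenvalues on the unit circle, which are the propagating modes of a periodic chain. We obtain the mean exactly. For a cell of $\ell=o(N)$ cavities it is asymptotic to $\sqrt{2N_\C/(\pi\ell)}$, where $N_\C$ is the complex matrix size. On $U(N,N)$, $O^*(4N)$ and $Sp(N,N)$ the count is a fixed multiple of a sum of independent Bernoulli variables.
\end{abstract}

\section{Introduction and main results}

Ever since the Gaussian ensembles of Ginibre \cite{Gi}, solvable non-Hermitian matrix models have tended to come in threes, with entries in $\F=\R,\C,\HH$ and index $\beta=\dim_\R\F$. The spherical ensembles, given by the ratio of two Gaussian matrices, are a basic example. Their eigenvalues form a determinantal process for $\beta=2$ \cite{Kr} and Pfaffian processes for $\beta=1$ \cite{FM} and $\beta=4$ \cite{Ma}. The same holds for the induced spherical ensembles, with matrix probability density function (pdf) of the form
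\begin{equation}\label{e:GLsph}
\det(A^\dagger A)^{c}\,\det(1+A^\dagger A)^{-c'},\qquad A\in GL(N,\F).
\end{equation}
These were solved for $\beta=2$ and $\beta=1$ in \cite{FF,Fi}, and for $\beta=4$ by Mays and Ponsaing \cite{MP}, whose work is our starting point. The scaling limits at the real axis, left open in \cite{MP}, were later found by Byun and Forrester \cite{BF}.

Our aim is to extend this family from three members to ten. The transfer matrices of quantum wires in the ten symmetry classes of Altland and Zirnbauer \cite{AZ} fill out the ten series of non-compact classical groups \cite{CM,LSS}. The three chiral classes give $GL(N,\F)$. The other seven give
\[
G_N=\{g\in GL(2N,\F):\ g^*Jg=J\},\qquad J=\begin{bmatrix}0&1_N\\ \epsilon 1_N&0\end{bmatrix},
\]
where $*$ is the conjugate transpose $\dagger$ or the transpose $T$. The table lists these groups, their unitary subgroups $K_N$, and the number $\alpha=\dim_\R\{y\in\F:y^*=-\epsilon y\}$.
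\[
\begin{array}{l|cccccc}
\text{class}&G_N&\F&*&\epsilon&K_N&\alpha\\ \hline
\text{A}&U(N,N)&\C&\dagger&+&U(N)\times U(N)&1\\
\text{AI}&Sp(2N,\R)&\R&T&-&U(N)&1\\
\text{AII}&O^*(4N)&\HH&\dagger&-&U(2N)&1\\
\text{D}&O(N,N)&\R&T&+&O(N)\times O(N)&0\\
\text{C}&Sp(N,N)&\HH&\dagger&+&Sp(N)\times Sp(N)&3\\
\text{DIII}&O(2N,\C)&\C&T&+&O(2N)&0\\
\text{CI}&Sp(2N,\C)&\C&T&-&Sp(N)&2
\end{array}
\]
By a \emph{bi-invariant ensemble} we mean a random $g\in G_N$ that has a pdf with respect to Haar measure, this pdf being invariant under left and right multiplication by $K_N$. With $\rho_k:=\alpha+\beta(k-1)$, we define the \emph{induced spherical ensemble} on $G_N$ by the pdf proportional to
\begin{equation}\label{e:sph}
\det(1+g^\dagger g)^{-\sigma/2},\qquad \sigma=2\rho_N+\beta(L+1),\quad L\ge0 .
\end{equation}
For $L=0$ it is the transfer matrix of a chaotic cavity. Another bi-invariant ensemble is given by the heat kernel of $G_N/K_N$; this is the Dorokhov--Mello--Pereyra--Kumar (DMPK) model of a disordered wire.

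The singular values of these matrices determine the conductance and have been studied at length (see \cite{Be,CM,DBB}, and \cite{WW} for recent work). We are concerned with the eigenvalues. They are the Bloch multipliers of the periodic chain whose cell has transfer matrix $g$, and those of modulus one are its propagating modes. Faure \cite{Fa} argued semiclassically that a chaotic chain has a number of propagating modes of the order of the square root of the number of channels. This was tested numerically in \cite{BMPZ} and applied to random matrix chains in \cite{Zu}.

In the first five classes, eigenvalues lie on the unit circle with positive probability. Their eigenvectors are not isotropic, so $g$ cannot be triangularized within $G_N$, and the Schur decomposition used in \cite{Kr,FM,Ma,MP} is not available. To our knowledge the eigenvalue law has not been published for general $N$ in any of these five classes. Classes DIII and CI do not have this difficulty and are much easier.

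We regard $g$ as a complex matrix of size $N_\C=2N$, or $N_\C=4N$ if $\F=\HH$, and record its spectrum as a set of $n$ \emph{points} $\zeta$, each with a coordinate $x$:
\begin{itemize}
\item in class A a point is an eigenvalue $\lambda$, with $x=\lambda$, and $n=2N$;
\item in the other classes a point is a pair of eigenvalues $\{\lambda,1/\lambda\}$, with $x=\lambda+1/\lambda$, and $n=N_\C/2$;
\item a point with $|\lambda|=1$ also carries its Krein sign (Section \ref{s:not}).
\end{itemize}
In classes D and DIII let $\cS$ be the event $\det g=1$, which has probability $1/2$. In the other classes let $\cS$ be the sure event. A \emph{block} is a pair of points, except in classes DIII and CI, where it is a single point. The spectrum fills $B=N/d$ blocks, where $d=2$ if $\F=\R$ and $d=1$ otherwise. Two blocks interact through
\begin{equation}\label{e:R}
R(\bz,\bz'):=\prod_{i,j}(x_i-x_j'),
\end{equation}
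with two modifications: in class A we divide by $x_1x_2x_1'x_2'$, and in classes DIII and CI we put $R:=|x-x'|^2$.

Let $e^{X_k}$ be the distance from the $k$th column of $g$ to the span of columns $k+1,\dots,N$. For a bi-invariant ensemble the vector $X=(X_1,\dots,X_N)$ has law
\begin{equation}\label{e:mu}
e^{\rho\cdot h}\mu(dh),
\end{equation}
where $\mu$ is a finite, absolutely continuous measure that is invariant under permutations and sign changes (Appendix \ref{app}). We split $h\in\R^N$ into consecutive groups $\bh_1,\dots,\bh_B\in\R^d$. Our first result gives the eigenvalue joint probability density function (jpdf) in terms of $\mu$.

\begin{theorem}\label{t:law}
Let $g$ be a bi-invariant ensemble in any of the seven classes, with $N$ even if $\F=\R$. For every bounded measurable function $\psi$ of the spectrum,
\begin{equation}\label{e:law}
\E[\psi;\cS]=\frac1{B!}\int\mu(dh)\int\psi(\bz_1\cup\dots\cup\bz_B)\prod_{b<c}R(\bz_b,\bz_c)\prod_{b=1}^B\kappa_{\bh_b}(d\bz_b).
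\end{equation}
Here $\kappa_\bh$ is the elementary signed measure on blocks given in Section \ref{s:kappa}. It depends on neither $N$ nor the ensemble.
\end{theorem}

The $X_k$ are independent precisely when $\mu$ has density $Z_N^{-1}\prod_kw(h_k)$ for an even probability density $w$. In that case $Z_N=\prod_{k\le N}\hw(\rho_k)$, where $\hw(y):=\int e^{yh}w(h)\,dh$, and $X_k$ has density $e^{\rho_kh}w(h)/\hw(\rho_k)$. We say that $g$ \emph{has weight} $w$ if, in addition,
\begin{equation}\label{e:wb}
w(h)\le \mathrm{const}\cdot e^{-(\rho_N+\beta/2)|h|}.
\end{equation}
We show in Section \ref{s:pdf} that \eqref{e:sph} has weight proportional to $(\cosh h)^{\rho_N-\sigma}$. The DMPK weight is Gaussian, and the weight of an independent product of such matrices is the convolution of their weights.

\begin{theorem}\label{t:pf}
Let $g$ have weight $w$, with $N$ even if $\F=\R$. Conditionally on $\cS$, its spectrum is a Pfaffian point process in classes A, AI, AII, D and C, and a determinantal point process in classes DIII and CI. The kernels are given explicitly by Propositions \ref{p:corr} and \ref{p:mom} and by \eqref{e:det}.
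\end{theorem}

Let $\cN$ be the number of eigenvalues of modulus one. Write $\cN=2a$, or $\cN=4a$ if $\F=\HH$, so that $0\le a\le N$.

\begin{theorem}\label{t:count}
Let $g$ have weight $w$, in class A, AI, AII, D or C, with $N$ even if $\F=\R$, and condition on $\cS$.

\emph{(i)} In classes A, AII and C, $a$ is distributed as a sum of independent Bernoulli variables with parameters $2\Pb(X_k<0)$, $k=1,\dots,N$.

\emph{(ii)} In classes D and AI respectively,
\begin{align*}
\E a&=4\sum_{k=1}^{N-1}\Pb(X_{k+1}<-|X_k|),\\
\E a&=2\Pb(X_1<0)+4\sum_{k=1}^{N-1}\big[\Pb(0<X_k<-X_{k+1})+\Pb(X_k<X_{k+1}<0)\big].
\end{align*}

\emph{(iii)} Let $N\to\infty$, with $w$ depending on $N$. Suppose that $s=s_N\to0$, $Ns\to\infty$ and $\hw(y/s)\to e^{y^2/2}$ for every real $y$. Then
\[
\E\cN\sim\frac{2}{\sqrt\pi\,s}\quad(\text{AI, D}),\qquad \E\cN\sim\frac{\sqrt2}{\sqrt\pi\,s}\quad(\text{A, AII, C}).
\]
In classes A, AII and C we also have $\operatorname{Var}a\sim(\sqrt2-1)\E a$, and $a$ is asymptotically normal. The hypotheses hold for a product of $\ell=o(N)$ independent matrices \eqref{e:sph} with $L=0$, and then in all five classes
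\begin{equation}\label{e:sqrt}
\E\cN\sim\sqrt{\frac{2N_\C}{\pi\ell}}.
\end{equation}
\end{theorem}

Thus \eqref{e:sqrt} proves the square root law for chains of random cavities. In class A the ratio $\operatorname{Var}\cN/\E\cN$ tends to $2(\sqrt2-1)=0.828\ldots$, which may be compared with the compressibility $0.83$ measured in \cite{XKLOS} for the real eigenvalues of pseudo-Hermitian Gaussian matrices.

The closest earlier result to Theorem \ref{t:law} is the relation between singular values and eigenvalues on $GL(N,\C)$ due to Kieburg and K\"osters \cite{KK}, and our ensembles with a weight are analogues of their ensembles of derivative type. Our main step, Proposition \ref{p:ell}, evaluates an elliptic orbital integral. The shift of angles into the complex plane that appears there is a feature of the general formulas of Bismut \cite{Bi} and Bismut and Shen \cite{BS}, and the splitting into blocks of rank at most two resembles Herb's two-structures \cite{Herb}. We use neither result. We obtain the factorized form directly, from an analyticity argument and the identities of Cauchy and Schur.

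Section \ref{s:jpdf} proves Theorem \ref{t:law}. Sections \ref{s:corr} and \ref{s:sop} prove Theorem \ref{t:pf}, by the route through a generalized partition function and skew-orthogonal polynomials taken in \cite{FN,BoSi,MP}. Section \ref{s:count} proves Theorem \ref{t:count}. The classical facts that we quote are collected in Appendix \ref{app} as (A1)--(A5).

\subsection{Some notational conventions}\label{s:not}

We often write $G,K$ for $G_N,K_N$. The identity component of $K$ is $K^0$, and Lie algebras are denoted by gothic letters. The determinant of a positive quaternion matrix is the square root of its complex determinant. The standard basis of $\F^{2N}$ is $e_1,\dots,e_N,f_1,\dots,f_N$. A \emph{standard parabolic} subgroup $P=MU$ is the stabilizer of a flag of subspaces of the form $\mathrm{span}(e_N,\dots,e_j)$, with Levi factor $M$ and unipotent radical $U$.

In the first five classes ($N$ even in class D), the standard maximal torus $T$ of $K$ consists of elements $t(\theta)$, $\theta\in(-\pi,\pi]^n$, whose points have $\lambda_i=e^{i\theta_i}$. In classes AI and AII we have $K=U(n)$, and the \emph{Krein sign} of the $i$th point is $\sgn\theta_i$. In classes A, D and C the group $K$ has two factors. We give the first the angles of odd index and Krein sign $+$, and the second the angles of even index and Krein sign $-$.

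Let $T'\subset T$ consist of the elements with simple eigenvalues, and call their conjugates \emph{elliptic}. If $g$ has simple eigenvalues and $\cS$ holds, then $g$ acts on the span of its eigenvectors with $|\lambda|=1$ as an elliptic element of $G_a$. This defines its Krein signs.

The Weyl denominator is $\Delta_G(\theta)=\prod2\sin(\vartheta/2)$. Here $\vartheta$ runs over the $\theta_i-\theta_j$ with $i<j$, together with the $\theta_i+\theta_j$ outside class A, and the $2\theta_i$ in classes AI and C.

\section{The matrix pdf and its weight}\label{s:pdf}

The singular values of $g\in G_N$ are $e^{\pm t_j}$, $j=1,\dots,N$, so $\det(1+g^\dagger g)=\prod_j(2\cosh t_j)^2$. By (A1), under \eqref{e:sph} the variables $T_j=\cosh^{-2}t_j$ have density proportional to
\[
\prod_{i<j}|T_i-T_j|^\beta\prod_jT_j^{\beta(L+1)/2-1}(1-T_j)^{(\alpha-1)/2}
\]
on $[0,1]^N$. In particular \eqref{e:sph} is integrable. For $L=0$ this is the law of the transmission eigenvalues in the circular ensembles \cite{Be,DBB}.

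The next statement is a form of the known spherical transform of the Berezin kernel \cite{Ne,Zh}. We include a proof because it shows how \eqref{e:GLsph} sits inside \eqref{e:sph}.

\begin{proposition}\label{p:w}
The ensemble \eqref{e:sph} has weight proportional to $(\cosh h)^{-\rho_N-\beta(L+1)}$.
\end{proposition}

\begin{proof}
Write
\[
g=k\begin{bmatrix}A&0\\0&(A^*)^{-1}\end{bmatrix}u,\qquad u=\begin{bmatrix}1&S\\0&1\end{bmatrix},\quad S^*=-\epsilon S,
\]
with $k\in K$ and $A\in GL(N,\F)$. Put $Y=A^\dagger A$ and $W=1+Y^{-1}$. Multiplying $1+g^\dagger g$ by $(u^\dagger)^{-1}$ and $u^{-1}$, and taking a Schur complement, gives
\[
\det(1+g^\dagger g)=\det\begin{bmatrix}1+Y&-S\\-S^\dagger&W^*+S^\dagger S\end{bmatrix}=\det(1+Y)\,\det W\,\det(1+\tilde S^\dagger\tilde S),
\]
where $S=W^{1/2}\tilde S(W^{1/2})^*$. The matrices $S$ form a space of real dimension $Nr$, with $r=\alpha+\beta(N-1)/2$. Hence $dS=(\det W)^rd\tilde S$, and the modular factor in (A1) is $(\det Y)^r$. After integration over $\tilde S$, the density of $A$ with respect to Haar measure is proportional to
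\[
(\det Y)^{\sigma/2}\det(1+Y)^{-(\sigma-r)}.
\]
So $A$ belongs to the ensemble \eqref{e:GLsph}.

The $e^{X_k}$ are the diagonal entries of the triangular factor of $A$, with the columns taken in reverse order. For a triangular $A=\left[\begin{smallmatrix}c&b\\0&A'\end{smallmatrix}\right]$ with $c>0$ and $Y'=A'^\dagger A'$,
\[
\det(1+Y)=(1+c^2)\det(1+Y')\Big(1+\frac{b(1+Y')^{-1}b^\dagger}{1+c^2}\Big).
\]
Integrating over $b\in\F^{N-1}$ turns $\det(1+Y)^{-\tau}$ into a multiple of $(1+c^2)^{-\tau+\beta(N-1)/2}\det(1+Y')^{-\tau+\beta/2}$. Iterate this, starting from $\tau=\sigma-r$. Every diagonal entry $c$ receives the same factor $(1+c^2)^{\rho_N-\sigma}$, and the remaining factors are powers of the diagonal entries. So the $X_k$ are independent, with densities of the form $\mathrm{const}\cdot e^{y_kh}(\cosh h)^{\rho_N-\sigma}$. The sign symmetry of $\mu$ forces $y_k=\rho_k$.
\end{proof}

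By (A2), the heat kernel has a Gaussian weight, and independent products correspond to convolutions. Any finite convolution of Gaussians and the weights of Proposition \ref{p:w} satisfies \eqref{e:wb}.

\section{Eigenvalue jpdf}\label{s:jpdf}

\subsection{The block measures}\label{s:kappa}

Define
\begin{equation}\label{e:Q}
Q_h(u):=\re\frac{\sin u}{\sin(u+ih)}=\frac{\cosh h\,\sin^2u}{\sin^2u+\sinh^2h}=2\sin u\sum_{r=1,3,5,\dots}e^{-r|h|}\sin ru,
\end{equation}
the series being valid for $h\ne0$. If $d=1$ put $\eta=h$. If $d=2$ put $\eta=(h_1+h_2)/2$ and $\delta=(h_1-h_2)/2$. The measure $\kappa_\bh$ is the sum of the following parts.
\begin{itemize}
\item The \emph{elliptic part} is $E_\bh(\theta_1,\theta_2)\,d\theta_1d\theta_2/(2\pi)^2$, placed on the two points of $t(\theta_1,\theta_2)\in G_d$.
\item The \emph{complex part} is $\1_{\eta>0}F_\bh(\phi)\,d\phi/2\pi$, with $\phi\in(-\pi,\pi]$ and $\lambda=e^{\eta+i\phi}$. It is placed on $\{\lambda,1/\bar\lambda\}$ in class A, on $x=\lambda+1/\lambda$ in classes DIII and CI, and on $\{x,\bar x\}$ otherwise.
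\item If $\F=\R$ there is a \emph{real part} $\frac12|x_1-x_2|\,\omega_{h_1}(dx_1)\omega_{h_2}(dx_2)$. Here $\omega_h$ puts mass $\frac12\1_{h>0}(2\sinh h)^\alpha$ on each of $x=\pm2\cosh h$.
\item In class AI there is a \emph{mixed part} $|x-2\cos\theta|\,Q_{h_1}(\theta)\frac{d\theta}{2\pi}\,\omega_{h_2}(dx)$, placed on $x$ and the point of $t(\theta)\in G_1$.
\end{itemize}
With $u_\pm=(\theta_1\pm\theta_2)/2$, the functions $F_\bh$ and $E_\bh$ are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
&F_\bh&E_\bh\\ \hline
\text{A}&2\sinh\eta&Q_h(u_-)\\
\text{AII}&4\sinh\eta\,\sin^2\phi&2\sin^2u_-\,Q_h(u_+)\\
\text{C}&4\sinh\eta\,\sin^2\phi\,|\lambda-1/\lambda|^2&4\sin\theta_1\sin\theta_2\,[\sin^2u_+\,Q_h(u_-)-\sin^2u_-\,Q_h(u_+)]\\
\text{AI, D}&\sinh\eta\;Q_\delta(\phi)\,|\lambda-1/\lambda|^{2\alpha}&\Delta_{G_2}(\theta)\,\re\,(E_0/\Delta_{G_2})(\theta_1+ih_1,\theta_2+ih_2)\\
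\text{DIII, CI}&|\lambda-1/\lambda|^{\alpha}&0
\end{array}
\]
In the fourth row $E_0=2\sin^2u_-$ for class AI and $E_0=1/4$ for class D.

The inequalities $|\sin u|\cosh h\le|\sin(u+ih)|\le\cosh h$ show that $|E_\bh|\le4$. Consequently the inner integral in \eqref{e:law}, taken with absolute values, is at most a constant times
\[
\exp\Big(\alpha\sum_i|h_i|+\beta\sum_{i<j}\max(|h_i|,|h_j|)\Big).
\]
(For the complex part with $d=2$, use $2\max(\eta,y)\le\max(|h_1|,y)+\max(|h_2|,y)$.) This is the largest value of $e^{\rho\cdot h}$ over the signed permutations of $h$, and so it is $\mu$-integrable. Thus \eqref{e:law} converges absolutely.

\subsection{All eigenvalues on the unit circle}

In this subsection we take one of the first five classes, and we allow $N$ to be odd in class AI. Group $\theta_1,\dots,\theta_n$ into $B=\lfloor n/2\rfloor$ consecutive pairs $\bt_b$, and set
\[
\mathsf E(\theta;h):=\frac1{B!}\prod_{b<c}R(\bt_b,\bt_c)\prod_bE_{\bh_b}(\bt_b).
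\]
If $n$ is odd, the products include a further block consisting of $\theta_n$ alone, for which $E$ is replaced by $Q_{h_n}(\theta_n)$.

\begin{proposition}\label{p:ell}
For a bi-invariant ensemble $g$ and a bounded class function $\psi$,
\[
\E[\psi(g);\ g\text{ elliptic}]=\int\mu(dh)\int_T\psi(t(\theta))\,\mathsf E(\theta;h)\frac{d\theta}{(2\pi)^n}.
\]
\end{proposition}

\begin{proof}
We show that the eigenvalue density for given singular values is analytic in those singular values, and then identify it from its Taylor series at $o=K\in G/K$.

\emph{Step 1: analyticity.} Consider the map
\[
T'\times G\to T'\times G/K,\qquad(t,y)\mapsto(t,\,yty^{-1}K).
\]
It is real analytic, and it is proper by (A4). We claim that it is a submersion. Let $\mathfrak s\subset\mathfrak g$ consist of the Hermitian elements, so that $\mathfrak s=\mathfrak k^\perp$ for the form $\re\operatorname{tr}(VV')$. At $g=yty^{-1}$, the derivative in $y$ has image $(\Ad g^{-1}-1)\mathfrak g=(\Ad(y)\mathfrak t)^\perp$, taken modulo $\mathfrak k$. This is all of $\mathfrak g/\mathfrak k$ if and only if $\Ad(y)\mathfrak t\cap\mathfrak s=0$. An element of the intersection is Hermitian with imaginary spectrum, and so it vanishes.

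A proper analytic submersion is locally analytically trivial (lift paths horizontally for an analytic metric). It therefore pushes analytic densities forward to analytic densities. Hence, for $f\in C_c^\infty(G/K)$ and with $c_G$ the constant in (A4),
\begin{equation}\label{e:Pi}
c_G\,\Delta_G(\theta)^2\int_Gf(y\,t(\theta)\,y^{-1})\,dy=\int_Gf(g)\,\Pi(\theta,g)\,dg,
\end{equation}
where $\Pi$ is analytic on $T'\times G/K$. The substitution $y\mapsto ky$ shows that $\Pi(\theta,kg)=\Pi(\theta,g)$. Since \eqref{e:Pi} is an equality of measures, it extends to measurable $f\ge0$, and (A4) gives
\begin{equation}\label{e:ellPi}
\E[\psi(g);\ g\text{ elliptic}]=\int_T\psi(t(\theta))\,\E\,\Pi(\theta,g)\,\frac{d\theta}{(2\pi)^n}.
\end{equation}
Let the ensemble converge to Haar measure on $K$. We find that $\Pi(\theta,o)$ is the Weyl density of $K^0$, divided by the index $[K:K^0]$.

Now apply the differential equation in (A4) to \eqref{e:Pi}. Since the operators $z_k$ of (A3) are formally self-adjoint, $\Phi=\Pi/\Delta_G$ satisfies
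\begin{equation}\label{e:pde}
z_k\Phi=\mathcal D_k\Phi,\qquad\mathcal D_k:=\sum_{i=1}^n(-i\partial_{\theta_i})^{2k},
\end{equation}
where $z_k$ acts in the variable $g$.

\emph{Step 2: a second solution.} With $\pi_k$ as in (A3), we claim that
\begin{equation}\label{e:flat}
\mathcal D_k\frac{\mathsf E}{\Delta_G}=\sum_{j=1}^N\pi_k(\partial_{h_j})\frac{\mathsf E}{\Delta_G}.
\end{equation}
Up to sign, $\Delta_G$ is $\prod_{b<c}R$ times the Weyl denominators of the individual blocks. So $\mathsf E/\Delta_G$ is a product over blocks, and it suffices to check \eqref{e:flat} for one block.
\begin{itemize}
\item If $\F=\R$, the factor is a sum of analytic functions of $\theta\pm ih$, and $\pi_k(\nu)=\nu^{2k}$.
\item In class A it is a combination of the functions $1/\sin(u_-\pm ih)$. On these, each $(-i\partial_{\theta_i})^2$ acts as $(\partial_h/2)^2$.
\item If $\F=\HH$, it is a combination of $\sin u_-/\sin(u_+\pm ih)$ and $\sin u_+/\sin(u_-\pm ih)$. On each of these, one of the operators $(-i\partial_{u_\pm})^2$ acts as $1$ and the other as $\partial_h^2$. Since $\partial_{\theta_1},\partial_{\theta_2}=\frac12(\partial_{u_+}\pm\partial_{u_-})$, the operator $\mathcal D_k$ acts as $(\frac{\partial_h+1}2)^{2k}+(\frac{\partial_h-1}2)^{2k}$.
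\end{itemize}
This proves \eqref{e:flat}.

Let $\overline{\mathsf E}$ be the average of $\mathsf E$ over all permutations of the angles in classes AI and AII, and over the permutations of the angles of even index in classes A, D and C. These permutations change $\Delta_G$ only by a sign, so $\overline{\mathsf E}$ also satisfies \eqref{e:flat}. For $t(\theta)\in T'$ no denominator vanishes, and $\overline{\mathsf E}$ is analytic in $h\in\R^N$. By (A3), the analytic bi-invariant function
\[
\widetilde\Pi(\theta,g):=\int_Ke^{-\rho\cdot X(gk)}\,\overline{\mathsf E}(\theta;X(gk))\,dk
\]
gives a second solution $\widetilde\Pi/\Delta_G$ of \eqref{e:pde}.

\emph{Step 3: the initial values agree.} We have $\widetilde\Pi(\theta,o)=\overline{\mathsf E}(\theta;0)$. Write $V$ for the Vandermonde product, $V(x)=\prod_{i<j}(x_j-x_i)$.

In classes D and C put $y_b=x_{2b-1}$ and $y_b'=x_{2b}$. By Cauchy's evaluation of $\det[1/(y_b-y_c')]$, the sum of $\prod_{b<c}R$ over the permutations of $y'$ is $V(y)^2V(y')^2$. Thus
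\[
\overline{\mathsf E}(\theta;0)=\frac{V(y)^2V(y')^2}{(B!)^2}\prod_bE_0(\bt_b).
\]
In class C we have $E_0=4\sin^2\theta_1\sin^2\theta_2$, and this is the Weyl density of $Sp(B)\times Sp(B)$. In class D we have $E_0=1/4$. The Weyl density of $SO(2B)$ is $V(y)^2/(2^{B-1}B!)$ and $[K:K^0]=4$, so we again obtain $\Pi(\theta,o)$. In class A the same calculation, with the extra denominators in $R$, gives $|V(y)V(y')|^2/(B!)^2$, as required.

In classes AI and AII put $u_\pm^{ij}=(\theta_i\pm\theta_j)/2$, so that $x_j-x_i=4\sin u_+^{ij}\sin u_-^{ij}$. Each pairing of the angles arises from $2^BB!$ permutations, and therefore
\[
n!\,\overline{\mathsf E}(\theta;0)=V(x)\Pf\Big[\frac{\sin u_-^{ij}}{\sin u_+^{ij}}\Big]=V(x)\prod_{i<j}\frac{\sin u_-^{ij}}{\sin u_+^{ij}}=\prod_{i<j}4\sin^2u_-^{ij}.
\]
The middle equality is Schur's identity $\Pf[\frac{\tau_i-\tau_j}{\tau_i+\tau_j}]=\prod_{i<j}\frac{\tau_i-\tau_j}{\tau_i+\tau_j}$, with $\tau_i=\tan(\theta_i/2)$. For odd $n$ the Pfaffian is bordered by a last column of ones, which is the case $\tau_{n+1}=0$. We have obtained the Weyl density of $U(n)$.

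\emph{Step 4: uniqueness.} By \eqref{e:pde} and Step 3, $z(\Pi-\widetilde\Pi)(\theta,o)=0$ for every polynomial $z$ in the $z_k$. By (A3) this covers every invariant differential operator on $G/K$. The value at $o$ of a derivative of a $K$-invariant function is unchanged when the derivative is averaged over $K$, and the average extends to an invariant operator. So all derivatives of $\Pi-\widetilde\Pi$ vanish at $o$. As $G/K$ is connected, analyticity gives $\Pi=\widetilde\Pi$.

By \eqref{e:mu} we now have $\E\,\Pi(\theta,g)=\int\overline{\mathsf E}(\theta;h)\mu(dh)$. Insert this in \eqref{e:ellPi}. The bar may be dropped because $\psi$ is a class function.
\end{proof}

\subsection{Eigenvalues away from the unit circle}

The remaining eigenvalues are split off by a partial Schur decomposition, which is Harish-Chandra's descent in probabilistic form. Let $P=MU$ be a standard parabolic, with
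\[
M=GL(k_1,\F)\times\dots\times GL(k_r,\F)\times G_a.
\]
Write $g=kmu$, resolving the ambiguity in $m$ by a Haar element of $K\cap M$. By (A1), $m=(m_1,\dots,m_r,m_0)$ has a density on $M$ that is bi-invariant in each factor, and $X(m)=X(g)$. If $g$ fixes a flag $y\in G/P$, its action on the successive quotients defines a conjugacy class $m_y$ of $M$.

\begin{proposition}\label{p:desc}
For a bi-invariant ensemble $g$ and a class function $\Psi\ge0$ on $M$,
\[
\E\sum_{y:\,gy=y}\Psi(m_y)=\E\big[\Psi(m)\,|\det(1-\Ad m)_{\mathfrak g/\mathfrak p}|\big].
\]
\end{proposition}

\begin{proof}
Compare the maps $(k,p)\mapsto kpk^{-1}$ and $(k,p)\mapsto kp$, where $p\in P$ and $k$ runs over local sections of $K/(K\cap M)=G/P$. The preimages of $g$ under the first map are its fixed flags. The second map is a bijection. At $k=1$, the right-translated derivatives are
\[
(V,V')\mapsto(1-\Ad p)V+V',\qquad(V,V')\mapsto V+V',
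\]
where $V'\in\mathfrak p$ and $V$ lies in a complement of $\mathfrak p$. The ratio of the Jacobians is therefore $|\det(1-\Ad p)_{\mathfrak g/\mathfrak p}|$. By invariance the same holds at every $k$, and this ratio depends only on the Levi component of $p$. The pdf takes the same value at $kpk^{-1}$ and at $kp$, so the area formula gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:law}]
Almost surely on $\cS$ the eigenvalues are simple, and those outside the unit circle have distinct moduli, apart from conjugate pairs when $\F=\R$ or $\HH$. Their eigenvectors span an isotropic subspace. Hence there is exactly one standard parabolic, and one fixed flag, with the following properties:
\begin{itemize}
\item each $k_i$ is $1$, or else $\F=\R$, $k_i=2$ and $m_i$ has non-real eigenvalues;
\item the moduli $e^{\eta_i}$ of the eigenvalues of the $m_i$ satisfy $\eta_1>\dots>\eta_r>0$;
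\item $m_0$ is elliptic.
\end{itemize}
Here $a=0$ in classes DIII and CI, and $a$ is even in class D. We apply Proposition \ref{p:desc} to $\psi$ times the indicator of these conditions.

Let $\xi$ run over the eigenvalues of $\Ad m$ on $\mathfrak u$. By (A1),
\[
|\det(1-\Ad m)_{\mathfrak g/\mathfrak p}|=e^{-(\rho-\rho_M)\cdot X}\prod_\xi|\xi^{1/2}-\xi^{-1/2}|.
\]
Two points belonging to different factors of $M$ give $\xi=\lambda\lambda'$ and $\xi=\lambda/\lambda'$, and so contribute $|x-x'|$. This is squared in classes DIII and CI. In class A only $\lambda/\lambda'$ occurs, and contributes $|\lambda-\lambda'|/|\lambda\lambda'|^{1/2}$. Together these give $|\Gamma|$, where $\Gamma$ is the product of the interactions \eqref{e:R} between different factors.

The other $\xi$ come from the action of each $m_i$ on the $k_i\times k_i$ matrices with $S^*=-\epsilon S$. For a real point they contribute $(2\sinh\eta)^\alpha$. For a complex block they consist of $|\lambda|^2$ in the first five classes, which contributes $2\sinh\eta$, and of $\lambda^2,\bar\lambda^2$ in classes AI, C and CI, which contribute $|\lambda-1/\lambda|^2$.

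Next we integrate over one factor of $M$ at a time. If $k_i=1$, then $m_i/|m_i|$ is uniform on the unit sphere of $\F$. This gives a fair sign, $d\phi/2\pi$ or $2\sin^2\phi\,d\phi/2\pi$ for $\beta=1,2,4$. If $k_i=2$, then $\det m_i>0$ with probability $1/2$, and in that case $e^{-\eta}m_i$ is bi-invariant in $Sp(2,\R)$. Proposition \ref{p:ell} with $N=1$ then gives $\frac12Q_\delta(\phi)\,d\phi/2\pi$. We also apply Proposition \ref{p:ell} to $m_0$.

These applications of Proposition \ref{p:ell} supply the factor $e^{-\rho_M\cdot X}$. Combined with $e^{-(\rho-\rho_M)\cdot X}$, it turns the law of $X$ into $\mu$. Since $\mu$ is symmetric, the sum over parabolics removes the ordering of the $\eta_i$. With $b$ real points ($b=0$ unless $\F=\R$) and $c$ complex blocks, we arrive at
\begin{equation}\label{e:strata}
\E[\psi;\cS]=\sum_{a+b+dc=N}\frac1{b!\,c!}\int\mu(dh)\int\psi\,|\Gamma|\;\omega^{\otimes b}\otimes\Big(\1_{\eta>0}F\frac{d\phi}{2\pi}\Big)^{\otimes c}\otimes\mathsf E^{(a)}.
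\end{equation}
Here $\mathsf E^{(a)}$ is the measure on the torus of $G_a$ given by Proposition \ref{p:ell}, and the factors use disjoint sets of coordinates of $h$.

If one of two blocks is complex, then $R\ge0$. Outside class A this is because the factors come in conjugate pairs. In class A, for the block $\{\lambda,1/\bar\lambda\}$, one finds $R=|\lambda-x_1'|^2|\lambda-x_2'|^2/|\lambda|^2$. So if $d=1$ then $|\Gamma|=\Gamma$, and \eqref{e:strata} is the binomial expansion of \eqref{e:law} into complex and elliptic parts.

Now let $\F=\R$. The right sides of \eqref{e:law} and \eqref{e:strata} are integrals of fixed functions of $h$ against $\mu$. It is enough that their averages over signed permutations agree almost everywhere. By polarization we may therefore replace $\mu$ by $w^{\otimes N}$, where $w$ is any bounded even density of compact support, and take $\psi=\prod_\zeta v(\zeta)$.

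We work in the exterior algebra on generators $\xi_0,\dots,\xi_{n-1}$, and put $\xi(x)=\sum_jx^j\xi_j$. To a measure $\nu$ on sets of one or two points, already integrated against $w$, we attach the form
\[
[\nu]=\int v(\zeta)\,\xi(x)\,d\nu\qquad\text{or}\qquad[\nu]=\int v(\zeta_1)v(\zeta_2)\frac{\xi(x_1)\wedge\xi(x_2)}{x_2-x_1}\,d\nu.
\]
By the Vandermonde identity, the top coefficient of a product of such forms is the integral of $\psi\prod(x_j-x_i)$, where the product is over the pairs $i<j$ that lie in different factors. In particular, \eqref{e:law} is the top coefficient of $e^{[\kappa]}$.

Let $\Omega_E$ and $\Omega_F$ be the $2$-forms of the elliptic and complex parts. Let $\omega_\pm$ be the $1$-forms of $\omega$ restricted to $\pm x>2$, and let $\Omega_\pm$ be the $2$-forms of the real part with both points in that half-line. Let $\omega_0$ be the $1$-form of $Q_h(\theta)d\theta/2\pi$ in class AI, and $\omega_0=0$ in class D. De Bruijn's formula \cite{dB} states that, on either half-line,
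\[
\sum_{b\ge0}\int_{x_1<\dots<x_b}\xi(x_1)\wedge\dots\wedge\xi(x_b)\prod_iv(x_i)\,\omega(dx_i)=(1+\omega_\pm)e^{\Omega_\pm}.
\]
In \eqref{e:strata}, list first the real points with $x<-2$ in increasing order, then the points of $m_0$, which have $|x|<2$, and then the real points with $x>2$ in increasing order. In this order the absolute value on $\Gamma$ can be dropped. So \eqref{e:strata} is the top coefficient of
\[
(1+\omega_-)(1+\omega_0)(1+\omega_+)\,e^{\Omega_-+\Omega_E+\Omega_++\Omega_F}.
\]
Since $N$ is even, only the even part of the prefactor contributes. That part is
\[
1+\omega_-\omega_0+\omega_0\omega_++\omega_-\omega_+=\exp(\omega_-\omega_0+\omega_0\omega_++\omega_-\omega_+).
\]
Now $\Omega_-+\Omega_++\omega_-\omega_+$ is the form of the real part, and $\omega_-\omega_0+\omega_0\omega_+$ is the form of the mixed part. The total exponent is thus $[\kappa]$.
\end{proof}

\section{Eigenvalue correlation functions}\label{s:corr}

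From now on $g$ has weight $w$, $N$ is even if $\F=\R$, and we condition on $\cS$. The conditioning does not change the law of $X$. Put $\kappa=\int\kappa_\bh\,w^{\otimes d}(d\bh)$, and define monic polynomials in $x$ by
\begin{equation}\label{e:p}
p_j(x)=\begin{cases}x^j&\text{(A)},\\ (\lambda^{j+1}-\lambda^{-j-1})/(\lambda-\lambda^{-1})&\text{(AI, C, CI)},\\ \lambda^j+\lambda^{-j},\ \text{ except that }p_0=1&\text{(AII, D, DIII)}.\end{cases}
\end{equation}

In classes DIII and CI, Theorem \ref{t:law} says that the jpdf is proportional to $|V(x)|^2\prod_i\kappa(dx_i)$. Integration over $\phi$ shows that the $p_j$ are orthogonal for $\kappa$. Hence the process is determinantal with respect to $\kappa$, with kernel
\begin{equation}\label{e:det}
\sum_{j=0}^{N-1}\frac{p_j(x)\overline{p_j(x')}}{c_j},\qquad c_j:=\hw(\rho_{j+1}),\quad\text{with $c_0$ halved if }\alpha=0 .
\end{equation}
The same definition of $c_j$ will be used in classes AI and D.

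In the first five classes put $\tau(x,x')=1/(x'-x)$, multiplied by $(xx')^{1-N}$ in class A. For $0\le j,k<n$ define
\[
\chi_{jk}=\tau(x_1,x_2)\big(p_j(x_1)p_k(x_2)-p_k(x_1)p_j(x_2)\big),\qquad\gamma_{jk}[v]=\int v(\zeta_1)v(\zeta_2)\,\chi_{jk}\,d\kappa,
\]
and write $\gamma=\gamma[1]$.

\begin{proposition}\label{p:gpf}
For bounded $v$, the generalized partition function is
\[
\E\prod_\zeta v(\zeta)=\frac{\Pf\gamma[v]}{\Pf\gamma}.
\]
\end{proposition}

\begin{proof}
Take $\xi(x)=\sum_jp_j(x)\xi_j$. The top coefficient of $\bigwedge_b\tau(x_{2b-1},x_{2b})\,\xi(x_{2b-1})\wedge\xi(x_{2b})$ is $\prod_{b<c}R$. So \eqref{e:law} is $Z_N^{-1}$ times the top coefficient of $(\sum_{j<k}\gamma_{jk}[v]\,\xi_j\wedge\xi_k)^B/B!$, and this coefficient is $\Pf\gamma[v]$. Divide by the case $v=1$, which equals $\Pb(\cS)>0$.
\end{proof}

The spectrum is invariant under the reflection $x^\sharp=\bar x$, or $x^\sharp=1/\bar x$ in class A. Let $\cX_0$ be the set of points fixed by the reflection, with their Krein signs. Let $\cX_+$ be the region $\im x>0$, or $|x|>1$ in class A. We view the spectrum as a point process on $\cX_0\cup\cX_+$, with $d\zeta$ denoting length or area in $x$.

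As a measure on unordered pairs, $\kappa$ is the sum of $\frac12\kappa_0(\zeta,\zeta')\,d\zeta\,d\zeta'$ on $\cX_0^2$, with $\kappa_0$ symmetric, and of $\kappa_+(\zeta)\,d\zeta$ on the pairs $\{x,x^\sharp\}$ with $\zeta\in\cX_+$. Put $\cE(\zeta,\zeta')=\kappa_0(\zeta,\zeta')\tau(x,x')$ on $\cX_0^2$, and $\cE(\zeta,\zeta')=0$ elsewhere. For a polynomial $f$ let
\[
(\cE f)(\zeta)=\begin{cases}\int_{\cX_0}\cE(\zeta,\zeta')f(x')\,d\zeta',&\zeta\in\cX_0,\\ \kappa_+(\zeta)\,\tau(x,x^\sharp)f(x^\sharp),&\zeta\in\cX_+.\end{cases}
\]

\begin{proposition}\label{p:corr}
Let $D(x,x')=\sum_{j,k}p_j(x)(\gamma^{-1})_{kj}\,p_k(x')$, and let $\cE_1,\cE_2$ denote $\cE$ acting on the first and second variables. The $m$-point correlation function is $\Pf[\mathbf K(\zeta_i,\zeta_j)]_{i,j=1}^m$, where
\[
\mathbf K=\begin{bmatrix}D&\cE_2D\\ \cE_1D&\cE_1\cE_2D-\cE\end{bmatrix}.
\]
\end{proposition}

\begin{proof}
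Rains \cite[Theorem 1.1]{Ra} proves this formula for a complex jpdf proportional to $\det[p_j(x_i)]\Pf[\cE(\zeta_i,\zeta_j)]$ on any measure space. There $\cE$ is an antisymmetric function, acting as an integral operator, and $\gamma_{jk}=\iint p_j(x)\cE(\zeta,\zeta')p_k(x')$ is assumed invertible. By de Bruijn's formula the generalized partition function of such a jpdf is $\Pf\gamma[v]/\Pf\gamma$.

Our $\gamma[v]$ has this form, except that for $\zeta\in\cX_+$ the kernel is a point mass at $x^\sharp$. Replace that point mass by the uniform distribution on a small disc about $x^\sharp$ inside $\cX_+^\sharp$, and extend by antisymmetry. By the mean value property this changes neither $\cE f$ on $\cX_0\cup\cX_+$, nor $\gamma[v]$ for those $v$ that equal $1$ on $\cX_+^\sharp$. Such $v$ determine the correlation functions on $\cX_0\cup\cX_+$, so the result follows from Proposition \ref{p:gpf}.

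The integrals involved converge absolutely. Indeed, by Section \ref{s:kappa}, the integral of $|\tau|(1+|x_1|)^{n-1}(1+|x_2|)^{n-1}$ against $|\kappa_\bh|$ is $O(e^{\rho_N\sum|h_i|})$, up to factors logarithmic in $\eta$ and $\delta$ and an extra $e^{|h|}$ if $\F=\HH$. This is integrable by \eqref{e:wb}.
\end{proof}

\section{Skew-orthogonal polynomials}\label{s:sop}

It remains to compute and invert $\gamma$. No further integration is needed, because $\kappa$ is itself an eigenvalue law and the $\chi_{jk}$ are characters.

\begin{proposition}\label{p:mom}
For $0\le j<k<n$,
\[
\gamma_{jk}=\begin{cases}\hw(k-j)\,\1_{j+k=2N-1}&\text{(A)},\\ \hw(2j+\alpha)\,\1_{k=j+1}&\text{(AII, C)},\\ c_jc_k\,\1_{j\text{ even},\ k\text{ odd}}&\text{(AI, D)}.\end{cases}
\]
Consequently
\[
D(x,x')=\sum_{k=0}^{B-1}\frac{q_{2k}(x)q_{2k+1}(x')-q_{2k+1}(x)q_{2k}(x')}{\nu_k},
\]
with the following skew-orthogonal polynomials and norms (terms with a negative index are omitted):
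\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{l|l|l|l}
&q_{2k}&q_{2k+1}&\nu_k\\ \hline
\text{A}&x^{N-1-k}&x^{N+k}&\hw(2k+1)\\
\text{AII, C}&p_{2k}+\dfrac{\hw(4k-2+\alpha)}{\hw(4k-4+\alpha)}\,q_{2k-2}&p_{2k+1}&\hw(4k+\alpha)\\
\text{AI, D}&p_{2k}&p_{2k+1}-\dfrac{c_{2k+1}}{c_{2k-1}}\,p_{2k-1}&c_{2k}c_{2k+1}
\end{array}
\]
\end{proposition}

\begin{proof}
Take $M=GL(N-d,\F)\times G_d$. The component $m_0\in G_d$ of $g$ is a bi-invariant ensemble with coordinates $X_1,\dots,X_d$, so it has weight $w$. Theorem \ref{t:law} with $B=1$ gives
\[
\gamma_{jk}=Z_d\,\Pb(\cS)\,\E\chi_{jk}(m_0),
\]
where in class D the matrix $m_0$ is conditioned to lie in $SO(2,2)$.

By Weyl's character formula, $\chi_{jk}$ is the irreducible character of highest weight $(k-N,j-N+1)$ in class A, and of highest weight $(k-1,j)$ in classes AI and C. In classes AII and D it is the sum of the characters of highest weights $(k-1,\pm j)$, counted once if $j=0$. By (A5), an irreducible character has mean zero unless the diagonal matrices in $K$ fix its highest weight vector. If they do, its mean is $\E e^{\Lambda\cdot X}=Z_d^{-1}\prod_{i\le d}\hw(\Lambda_i+\rho_i)$.

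In class A these diagonal matrices are the scalars. The condition is $j+k=2N-1$, and then $\Lambda=k-j-1$. If $\F=\HH$ they form $Sp(1)$. The condition is that the two entries of the highest weight are equal, so $k=j+1$ and $\Lambda=2j$. If $\F=\R$ they are sign matrices, and both entries must be even. Then $(\Lambda_1,\Lambda_2)=(\pm j,k-1)$, which gives $\hw(j+\alpha)\hw(k+\alpha)$. In class D the factor $\Pb(\cS)=1/2$ is cancelled by the presence of two characters unless $j=0$.

This proves the formula for $\gamma$. Substituting the tabulated polynomials into the skew form defined by $\gamma$ gives $\langle q_{2k},q_{2k+1}\rangle=\nu_k$, and shows that polynomials from different pairs are skew-orthogonal.
\end{proof}

This completes the proof of Theorem \ref{t:pf}. In the two quaternion classes, unfolding the recursion for $q_{2k}$ gives a double sum like the one in \cite{MP}, with Chebyshev polynomials in place of monomials.

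\section{The number of eigenvalues on the unit circle}\label{s:count}

We now prove Theorem \ref{t:count}. Outside class A, on a complex block we have
\begin{equation}\label{e:chi}
\chi_{jk}=\frac{\im\big(\overline{p_j(x)}\,p_k(x)\big)}{2\sinh\eta\,\sin\phi}.
\end{equation}

\subsection{Classes A, AII and C}

Let $\gamma^F$ be the contribution of the complex part to $\gamma$, and take $j<k$. In class A, on a complex block,
\[
\chi_{jk}=e^{i(j+k-2N+1)\phi}\,\frac{\sinh(k-j)h}{\sinh h}.
\]
Its integral against $F_h\,d\phi/2\pi$ is $2\sinh((k-j)h)\,\1_{j+k=2N-1}$. In classes AII and C, \eqref{e:p} and \eqref{e:chi} show that the integral is $2\sinh((2j+\alpha)h)\,\1_{k=j+1}$. So in each case $\gamma^F$ is obtained from $\gamma$ on replacing $\hw(y)=\int_0^\infty2\cosh(yh)w(h)\,dh$ by $\int_0^\infty2\sinh(yh)w(h)\,dh$. At $y=\rho_k$ the latter is $\hw(\rho_k)(1-2\Pb(X_k<0))$.

Take $v=\sqrt t$ at the points with $|\lambda|=1$, and $v=1$ elsewhere. Then $\gamma[v]=t\gamma+(1-t)\gamma^F$. This matrix is antidiagonal or tridiagonal, and up to a fixed sign its Pfaffian is the product of the entries with $y=\rho_1,\dots,\rho_N$. Proposition \ref{p:gpf} gives
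\[
\E\,t^a=\prod_{k=1}^N\big(1+2(t-1)\Pb(X_k<0)\big).
\]
Since $w$ is even and $\rho_k>0$, we have $2\Pb(X_k<0)\le1$. This proves (i).

\subsection{Classes AI and D}

Here $N-a$ is the number of points with $|\lambda|\neq1$. Take $v=t$ at those points and $v=1$ elsewhere, and put $b_{jk}=(c_jc_k)^{-1}\partial_t\gamma_{jk}[v]\big|_{t=1}$. Differentiating Proposition \ref{p:gpf} in the skew-orthogonal basis gives
\begin{equation}\label{e:mean}
N-\E a=\sum_{k=0}^{B-1}b_{2k,2k+1}-\sum_{k=1}^{B-1}b_{2k,2k-1}.
\end{equation}
In $b_{jk}$ the real and complex parts of $\kappa$ are counted twice, and the mixed part once.

Fix $j$ even and $k$ odd. Write $Y=X_{j+1}$, $Y'=X_{k+1}$, $\varrho=j+\alpha$ and $\varrho'=k+\alpha$, and put
\[
S=(\sgn Y)^\alpha,\qquad S'=(\sgn Y')^\alpha,\qquad I=\1_{|Y'|>|Y|}.
\]
We use the identity $p_j(x)(\lambda-1/\lambda)^\alpha=\sum_{\iota=\pm1}\iota^\alpha\lambda^{\iota\varrho}$. Its right side is to be halved when $\varrho=0$, just as $c_0$ is. After division by $c_jc_k$, the three parts of $\gamma_{jk}$ are as follows.

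\emph{Real part.} We must integrate $\sgn(x'-x)p_j(x)p_k(x')$ against $\omega\otimes\omega$. As $p_j$ is even and $p_k$ is odd, averaging over the signs of $x$ and $x'$ leaves the indicator of $|x'|>|x|$. The result is $\E[SS'I]$.

\emph{Mixed part.} In class AI, \eqref{e:Q} shows that $\int p_jQ_h\,d\theta/2\pi=e^{-\varrho|h|}$ and $\int p_kQ_h\,d\theta/2\pi=0$. The result is $\E[(1-S)S']$. This expression vanishes in class D, as it should.

\emph{Complex part.} Put $r=\iota'\varrho'-\iota\varrho$, which is odd. By \eqref{e:chi} and \eqref{e:Q}, the integral over $\phi$ gives
\[
\tfrac12\,\1_{\eta>0}\sum_{\iota,\iota'}(\iota\iota')^\alpha\sgn(r)\,e^{(\iota\varrho+\iota'\varrho')\eta-|r\delta|}.
\]
By the symmetry between $h_1$ and $h_2$, half the exponential may be replaced by $e^{\iota\varrho h_1+\iota'\varrho'h_2}\1_{r(h_2-h_1)<0}$. Since $w$ is even, the result is
\[
\sum_{\iota,\iota'}(\iota\iota')^\alpha\big[\1_{r>0}\,\Pb(\iota Y>|Y'|)-\1_{r<0}\,\Pb(\iota'Y'>|Y|)\big].
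\]
For $k>j$ we have $\sgn r=\iota'$, and this equals $\E[S(1-I)]-2(1-\alpha)\Pb(Y'<-|Y|)$. For $k<j$ we have $\sgn r=-\iota$, and it equals $2(1-\alpha)\Pb(Y<-|Y'|)-\E[S'I]$.

Adding the three parts with their multiplicities,
\begin{align*}
b_{j,j+1}&=\E[S+S'+S(S'-1)(2I-1)]-4(1-\alpha)\Pb(Y'<-|Y|),\\
b_{j,j-1}&=\E[S'(S-1)(2I-1)]+4(1-\alpha)\Pb(Y<-|Y'|).
\end{align*}
In class D we have $S=S'=1$, and \eqref{e:mean} is the first formula of (ii). In class AI, \eqref{e:mean} becomes
\[
\E a=2\Pb(X_1<0)+2\sum_{k=1}^{N-1}\E\Big[\1_{X_{k+1}<0}\big(1+\sgn X_k\,\sgn(|X_{k+1}|-|X_k|)\big)\Big],
\]
which is the second formula.

\subsection{Large $N$}

Assume the hypotheses of (iii). The convex functions $\log\hw(y/s)$ converge locally uniformly to $y^2/2$. Hence, whenever $\rho_ks\to y$, the variable $X_k/s$ converges in law to $y+Z$, with $Z$ standard normal. Convexity and $\hw(0)=1$ also give, for large $N$ and $\rho_ks\ge1$,
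\[
\Pb(X_k<0)\le\E e^{-\rho_kX_k}=1/\hw(\rho_k)\le e^{-\rho_ks/4}.
\]
Every event in (ii) forces one of the variables to be negative, so this bound controls all the summands. The numbers $\rho_ks$ have spacing $\beta s\to0$, and $\rho_Ns\to\infty$. Dominated convergence therefore turns the sums into integrals.

Put $P(y)=2\Pb(Z>y)$. Then $\int_0^\infty P=\sqrt{2/\pi}$ and $\int_0^\infty P^2=(2-\sqrt2)\sqrt{2/\pi}$. In classes A, AII and C, part (i) gives
\[
\beta s\,\E a\to\sqrt{2/\pi},\qquad\beta s\operatorname{Var}a\to(\sqrt2-1)\sqrt{2/\pi}.
\]
The variance diverges, so Lindeberg's theorem gives asymptotic normality.

In classes AI and D, the limits $Y,Y'$ of $X_k/s$ and $X_{k+1}/s$ are independent copies of $y+Z$. By exchangeability, the $k$th term of either sum in (ii), including the factor $4$, tends to
\[
4\Pb(Y'<-|Y|)=2\Pb(Y+Y'<0)=P(\sqrt2\,y).
\]
Thus $s\,\E a\to1/\sqrt\pi$.

Finally, take a product of $\ell=o(N)$ matrices \eqref{e:sph} with $L=0$, and let $\varkappa=\rho_N+\beta\sim\beta N$. By Proposition \ref{p:w},
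\[
\hw(y)=\left[\frac{\Gamma(\frac{\varkappa+y}2)\Gamma(\frac{\varkappa-y}2)}{\Gamma(\frac\varkappa2)^2}\right]^\ell .
\]
Since $(\log\Gamma)''(z)\sim1/z$, we have $\log\hw(y)=(1+o(1))\,\ell y^2/(2\varkappa)$ for $y=o(\varkappa)$. The hypotheses therefore hold with $s^2=\ell/\varkappa$, and substituting this value gives \eqref{e:sqrt} in each class. \hfill$\Box$

\section{Further work}

We have not treated odd $N$ in the two real classes, the components of determinant $-1$, or forms of unequal signature. In classes AI and D we have found only the mean of $\cN$, although Proposition \ref{p:gpf} contains its whole distribution. Nor have we taken local scaling limits of the kernels. The points $\lambda=\pm1$, where the unit circle meets the real axis, are the natural places to look for differences between the classes.

Theorem \ref{t:law} does not require the $X_k$ to be independent. It should therefore give access to the square root law for general transmission eigenvalues, once suitable limit theorems for the $X_k$ with $k$ of order $\sqrt N$ are available.

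\appendix
\section{On spherical functions and orbital integrals}\label{app}

The facts below are classical; see \cite[Chapters I, II, IV, V]{He} and \cite[Chapters V, VIII, X, XI]{Kn}. The vector $X(g)$ is the Iwasawa projection: $g=k\,\diag(e^X,e^{-X})\,u$, with $u$ in the unipotent radical of the minimal standard parabolic. The restricted roots $\pm h_i\pm h_j$ have multiplicity $\beta$, and $\pm2h_i$ have multiplicity $\alpha$. So $\rho=(\rho_1,\dots,\rho_N)$ is the half-sum of the positive roots.

\medskip\noindent\textbf{(A1)} Haar measure induces on the $t_j\ge0$ a multiple of the density
\[
\prod_{i<j}|\cosh^2t_i-\cosh^2t_j|^\beta\prod_j(\sinh2t_j)^\alpha.
\]
For a standard parabolic $MU$, let $\rho_M$ be the half-sum of the positive roots of $M$. Then $|\det(\Ad m)_{\mathfrak u}|=e^{2(\rho-\rho_M)\cdot X(m)}$, and $dg=|\det(\Ad m)_{\mathfrak u}|\,dk\,dm\,du$ for $g=kmu$. The action of $M$ on $\mathfrak g/\mathfrak p$ is dual to its action on $\mathfrak u$.

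\medskip\noindent\textbf{(A2)} The spherical function $\varphi_\nu(g)=\int_Ke^{(\nu-\rho)\cdot X(gk)}dk$ is invariant under signed permutations of $\nu$, and is bounded by $1$ for imaginary $\nu$. It satisfies $\int_K\varphi_\nu(gkg')\,dk=\varphi_\nu(g)\varphi_\nu(g')$. For a bi-invariant ensemble, $\E\varphi_\nu(g)=\int e^{\nu\cdot h}\mu(dh)$. This gives the symmetry of $\mu$, and shows that the measures $\mu$ of independent factors convolve. For the heat kernel at time $s^2$, suitably normalized, $\E\varphi_\nu(g)=e^{s^2(\nu\cdot\nu-\rho\cdot\rho)/2}$.

\medskip\noindent\textbf{(A3)} In the first five classes, let $z_k$ be the bi-invariant differential operator on $G$ whose image under the Harish-Chandra isomorphism is the power sum of degree $2k$ in the $n$ standard weight coordinates. This polynomial is even, so $z_k$ is formally self-adjoint. The infinitesimal character of $e^{(\nu-\rho)\cdot X}$ has coordinates $\nu_j$ if $\F=\R$, $\pm\nu_j/2$ in class A, and $(\nu_j\pm1)/2$ if $\F=\HH$. Hence, for smooth $f$,
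\[
z_k\big(e^{-\rho\cdot X}f(X)\big)=e^{-\rho\cdot X}\sum_{j=1}^N\big(\pi_k(\partial_j)f\big)(X),
\]
where $\pi_k(\nu)$ is $\nu^{2k}$, $2(\nu/2)^{2k}$ or $(\frac{\nu+1}2)^{2k}+(\frac{\nu-1}2)^{2k}$ respectively. The invariant differential operators on $G/K$ correspond bijectively, through their eigenvalues on $\varphi_\nu$, to the symmetric polynomials in $\nu_1^2,\dots,\nu_N^2$. The sums $\sum_j\pi_k(\nu_j)$ generate these polynomials, so the $z_k$ generate all the invariant operators.

\medskip\noindent\textbf{(A4)} The map $(t,y)\mapsto(t,yty^{-1})$ from $T'\times G$ to itself is proper. Put $O_f(\theta)=\int_Gf(y\,t(\theta)y^{-1})\,dy$. Weyl's integration formula states that, for a constant $c_G>0$, the integral of $f$ over the elliptic set is $c_G\int_T\Delta_G^2\,O_f\,d\theta/(2\pi)^n$. Harish-Chandra's differential equation states that
\[
\Delta_G\,O_{z_kf}=\mathcal D_k(\Delta_G\,O_f)\quad\text{on }T',\qquad f\in C_c^\infty(G).
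\]

\medskip\noindent\textbf{(A5)} (Cartan--Helgason.) Take one of the first five groups, with $SO(N,N)$ in class D. An irreducible holomorphic representation of its complexification has a non-zero $K$-fixed vector if and only if the diagonal matrices in $K$ fix the highest weight vector. The $K$-fixed vector is then unique up to scale. Its normalized matrix coefficient is $\int_Ke^{\Lambda\cdot X(gk)}dk$, where $\Lambda$ is the restriction of the highest weight to the matrices $\diag(h,-h)$.

\medskip
The references mostly concern connected groups. In classes D and DIII, $K$ is generated by $K^0$, its diagonal sign matrices, and the exchange $e_1\leftrightarrow f_1$. The exchange normalizes the Iwasawa subgroups, reverses the sign of $X_1$ (for which $\rho_1=0$), and preserves each $z_k$. The statements above follow from the connected case by averaging over the components.

\end{document}
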